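# Optimal Sample Sizes for Sequential Estimation of k in a Rounded Exponential Minification Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary exponential minification process with known mean, whose coefficient $k$ lies in a known compact interval and whose values are rounded down to a fixed grid. For every interior $k$ and all small $d$ we determine, up to constant factors, the least expected sample size of a sequential confidence interval of width $2d$. The usual order $d^{-2}$ is optimal exactly when an explicit series in the fractional parts of $qk^\ell$ converges. This holds for all algebraic $k$ and outside a set of Hausdorff dimension zero. At other values of $k$, every exponent in $[1,2)$ occurs as the lower limit.

## 1. Introduction

A procedure for estimation with prescribed accuracy is judged by its expected sample size. In the theory of Chow and Robbins (1965), this is compared with the best fixed sample size for the same estimator. The comparison leaves open whether another estimator could do with far fewer observations.

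We study this question for the exponential minification process
$$X_i=k\min(X_{i-1},Z_i),\qquad k>1, \tag{1.1}$$
of Tavares (1980). Jacob (1998, Theorem 3.3.1) estimates $k$ sequentially from the signs $U_i=1\{X_i>X_{i-1}\}$, with an expected sample size of order $1/u$ for a risk bound $u$. This corresponds to order $d^{-2}$ for an interval of width $2d$.

If the $X_i$ are exact real numbers, there is no lower bound of this kind. The ratio $X_i/X_{i-1}$ has its only atom at $k$, so one may stop when a ratio repeats. This observation goes back to Gaver and Lewis (1980) for the time reversed process; see also Adke and Balakrishna (1992). Recorded data, however, have finite precision. We therefore suppose that one observes the *readings*
$$R_i=\lfloor X_i/\Delta\rfloor,\qquad 0<\Delta\le1 .$$
The mean of the process is known and equal to one, and $k$ lies in a known compact interval. The lower bounds hold a fortiori when the mean is unknown.

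The answer depends on the arithmetic of $k$. A value below $q\Delta$ can be followed $\ell$ steps later by a value of at least $p\Delta$ only if $k>(p/q)^{1/\ell}$. When $k$ is just above this threshold, the event is rare and very informative. We show that these events account, up to a constant factor, for all possible improvement. Thresholds at or above $k$ give none. Writing $\{x\}$ for the fractional part of $x$, the order $d^{-2}$ is optimal at an interior point $k$ if and only if
$$J(k)=\sum_{\ell,q\ge1:\ qk^\ell\notin\mathbb Z}\frac{\ell^2q^2k^\ell e^{-\Delta qk^\ell}}{\{qk^\ell\}}<\infty. \tag{1.2}$$

We also allow the signs to be observed with the readings, so that Jacob's procedure is among the competitors. Its order $1/u$ can then be improved only on a null set of $k$. Outside a set of $k$ of arbitrarily small measure, the best coefficient of $d^{-2}$ has order $\Delta^2/\log(2/\Delta)$. All results concern orders of magnitude; exact constants are not determined.

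Rounded Gaussian autoregressions were studied by Stam and Cogger (1993) and Rásonyi (2016). Their transition laws are smooth, so the present effect does not arise. Rationality of a coefficient affects identifiability in the integer valued model of Kachour (2009). Diophantine properties of a known kernel govern the deconvolution rates of Johnstone and Raimondo (2004). We know of no published sample size lower bound for rounded minification processes.

Section 2 collects properties of the model. Section 3 determines the optimal sample size for the readings. Section 4 treats the signs, the dependence on $\Delta$ and a two-stage procedure.

## 2. The Model and its Properties

In (1.1), let $X_0$ be standard exponential and let the $Z_i$ be iid exponential with rate $k-1$, independent of $X_0$. The process is then stationary. Put
$$\theta=\log k,\qquad \lambda=1-1/k,\qquad Y_i=kZ_i .$$
Then $X_i=\min(kX_{i-1},Y_i)$ and $Y_i$ has rate $\lambda$. By lack of memory, the reversed chain is
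$$X_{i-1}=X_i/k+B_i\xi_i, \tag{2.1}$$
with independent Bernoulli($\lambda$) variables $B_i$ and standard exponentials $\xi_i$ (Chernick, Daley and Littlejohn, 1988).

Fix $K=[k_-,k_+]$ with $1<k_-<k_+<\infty$, put $\theta_-=\log k_-$, and fix $\alpha\in(0,1/2)$. A *procedure* is a finite stopping time $T\ge1$ with an estimate $\hat k$, possibly randomised. It is *$d$-accurate* if
$$P_k(|\hat k-k|\le d)\ge1-\alpha \tag{2.2}$$
for all $k\in K$. We always take $d\le1$. Unless otherwise stated, positive constants $c,C$, and those implied by $\asymp$, depend only on $K$ and $\alpha$.

Let $x_*=\Delta\lceil1/\Delta\rceil\in[1,2)$. Call $i$ a *downcrossing* if $X_{i-1}\ge x_*>X_i$. Downcrossings are visible in the readings. At each of them, $X_i$ has the law of $Y_i$ given $Y_i<x_*$, independently of the past. They therefore cut the path into an initial piece and iid *blocks*. We write a typical block as $(X_1,\dots,X_m)$ and put $H=1+\max_{j\le m}R_j$. By the cycle formula for regenerative processes, the mean of a sum over a block is $Em$ times the stationary mean of the summand.

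**Lemma 2.1:**

i. For $a\ge0$ and $\phi\ge0$,
$$E\Big[m^a\sum_{j\le m}\phi(X_j)\Big]\le C_a\int_0^\infty\phi(x)(x+x^{-1/2})e^{-x}dx .$$

ii. If $f_j$ is a function of $X_1,\dots,X_j$, then
$$E\Big(\sum_{j\le m}f_j\Big)^2\le CE\sum_{j\le m}(1+X_j^{-1/2})f_j^2 .$$

**Proof:** Take $V(x)=x^{-1/2}$ for the forward chain and $V(x)=x$ for the chain (2.1). In both cases the mean of $V$ after any $n\ge1$ steps from $x$ is at most $k_-^{-1/2}V(x)+C$. From any sublevel set of $V$, a downcrossing is met within a fixed number $n_0$ of steps with probability bounded below. For the forward chain, take $n_0-1$ innovations above $x_*$ and then one below. For the reversed chain, take $n_0-1$ steps with $B_i=0$ and then one with $B_i\xi_i\ge x_*$.

Choose a large sublevel set, and let $Q$ be the $n_0$-step kernel killed at a downcrossing. For a small $\eta>0$, these two facts give $Q(1+\eta V)\le(1-c)(1+\eta V)$. Hence the time $\tau$ needed to meet a downcrossing satisfies
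$$E_x\tau^a\le C_a(1+V(x)). \tag{2.3}$$

The block covering time zero has length at most the sum of the forward and backward times. Also
$$1/Em=P(X_0\ge x_*>X_1)=e^{-x_*}(1-e^{-\lambda x_*})\ge c. \tag{2.4}$$
Part (i) now follows from the cycle formula. For (ii), the Cauchy–Schwarz inequality gives $(\sum f_j)^2\le2\sum(m-j+1)^2f_j^2$. Apply (2.3) conditionally on $X_1,\dots,X_j$. ∎

By (2.4), the derivative of $Em$ in $k$ is bounded away from zero. Inverting the mean length of $n$ blocks therefore gives an estimator $\bar k_n\in K$ with
$$E_k(\bar k_n-k)^2\le C/n. \tag{2.5}$$
By Wald's identity, counting blocks instead of observations changes an expected sample size only by a bounded factor.

The next lemma is Le Cam's two-point argument. A *record* $\omega$ is a countably valued description of a block which determines its length and its observed data by a rule not involving $k$. Put
$$h^2(k,k')=\sum_\omega\big(\sqrt{P_k(\omega)}-\sqrt{P_{k'}(\omega)}\big)^2 .$$

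**Lemma 2.2:** If (2.2) holds at two points $k,k'\in K$ with $|k-k'|>2d$, then $E_kT\ge c/h^2(k,k')$.

**Proof:** Assume $E_kT<\infty$ and let $n=\lceil2E_kT/(1-2\alpha)\rceil$. The event $\{T\le n,\ |\hat k-k|\le d\}$ has probability at least $1/2$ under $k$ and at most $\alpha$ under $k'$. It depends on the data only through the initial piece and the next $n$ blocks.

The initial piece is obtained by cutting a length-biased block at a uniform position. So the total variation distance between its two observed laws is at most $C\sum_\omega m|P_k(\omega)-P_{k'}(\omega)|\le Ch$, by Cauchy–Schwarz and Lemma 2.1. The distance for the $n$ blocks is at most $\sqrt n\,h$. Thus $1/2-\alpha\le C\sqrt n\,h$. ∎

For a triple $r=(\ell,q,p)$ of positive integers, write
$$\theta_r=\ell^{-1}\log(p/q),\qquad \varepsilon_r=\theta-\theta_r,\qquad w_r=\ell q\Delta e^{-p\Delta}.$$
Let $\mathcal R$ be the set of triples with $\theta_r\ge\theta_-/2$. These satisfy $q<p$ and $\ell\le C\log p$. Among the triples with a given $\theta_r$, call *primitive* the one with least $\ell$ and coprime $p,q$. Let $\mathcal R_0$ be the set of primitive triples in $\mathcal R$.

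**Lemma 2.3:** For a large constant $A=A(K)$, put $\gamma(H)=\exp(-A\log^2(2H))$.

i. We have $\gamma(H)\le\min(\theta_-/2,1/H)$ for $H\ge1$, and $2\ell\gamma(p)\le\min(\theta_-,\log(1+1/p))$ for $r\in\mathcal R$.

ii. If $r,r'\in\mathcal R$, $p,p'\le H$ and $\theta_r\ne\theta_{r'}$, then $|\theta_r-\theta_{r'}|>2\gamma(H)$.

iii. For $r\in\mathcal R_0$, $\ \sum_{r':\theta_{r'}=\theta_r}\sqrt{w_{r'}}\le C_\Delta\sqrt{w_r}$.

iv. $\sum_{r\in\mathcal R}\sqrt{w_r}/\gamma(p)<\infty$.

**Proof:** Parts (i) and (iv) follow from $q<p$ and $\ell\le C\log p$. In (ii), $\ell\ell'(\theta_r-\theta_{r'})$ is the logarithm of a ratio of distinct positive integers not exceeding $H^{\ell+\ell'}$. Its modulus is therefore at least $H^{-\ell-\ell'}$.

In (iii), the triples are $r'=(a\ell,tq^a,tp^a)$ with integers $a,t\ge1$. At most $n$ of them have $tp^{a-1}=n$, and for these $w_{r'}/w_r\le n^2e^{-(n-1)\Delta}$. ∎

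Let $A_r(j)=\{X_{j-\ell}<q\Delta,\ X_j\ge p\Delta\}$. Let $N_r$ be the number of $j\in(\ell,m]$ for which it occurs in a block. Given $X_\ell\ge y$, the variable $X_0-yk^{-\ell}$ is standard exponential. Hence the stationary probability $\pi_r(k)$ of $A_r(j)$ is zero for $\varepsilon_r\le0$, and otherwise
$$\pi_r(k)=e^{-p\Delta}\big[1-\exp\big(-q\Delta(1-e^{-\ell\varepsilon_r})\big)\big].$$
Thus $\pi_r$ is nondecreasing, and
$$\pi_r\le w_r\varepsilon_r\ \ (\varepsilon_r>0),\qquad \frac{d\pi_r}{d\theta}\ge e^{-2}w_r\ \ (0<\ell\varepsilon_r\le1/p). \tag{2.6}$$

Call a finite set $\mathcal F\subset\mathcal R$ *admissible at $(k,\rho)$* if its triples have distinct values of $p$ and satisfy
$$\varepsilon_r>0,\qquad \ell(\varepsilon_r+\rho)\le\min(\theta_-,\log(1+1/p)).$$
Given weights $c_r\ge0$, put $g=\sum_{\mathcal F}c_r\pi_r$. Let $\hat g_n$ be the total of $\sum_{\mathcal F}c_rN_r$ over $n$ blocks, divided by their total length.

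**Lemma 2.4:** If $\mathcal F$ is admissible at $(k,\rho)$, $k'\in K$ and $k'\le k+\rho$, then
$$E_{k'}(\hat g_n-g(k'))^2\le\frac Cn\sum_{\mathcal F}c_r^2\pi_r(k').$$
Here $C$ depends only on $K$ and on a lower bound for $p\Delta$ on $\mathcal F$.

**Proof:** Admissibility gives $k'^\ell q\le p+1$ and $k'^{\ell-1}q\le p$. By the first inequality, $A_r(j)$ implies $R_j=p$, so these events are disjoint for fixed $j$. By the second, $A_r(j)$ forces all $\ell$ steps to be rises, so it occurs within one block.

Hence $W=\sum c_rN_r-mg(k')$ has mean zero. Lemma 2.1 and the inequality $g(k')^2\le\sum c_r^2\pi_r(k')$ give $EW^2\le C\sum c_r^2\pi_r(k')$. The result follows because the total length is at least $n$. ∎

## 3. Sequential Estimation of k from Rounded Observations

Let $n(k,d)$ be the infimum of $E_kT$ over all $d$-accurate procedures based on the readings. A competing procedure must be valid throughout $K$, but may be designed to stop early at this particular $k$. Define
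$$\Psi(k,d)=d^2+\sum_{\ell,q}k^{-\ell}e^{-\Delta qk^\ell}\min\Big(\{qk^\ell\},\frac{(\ell qk^\ell d)^2}{\{qk^\ell\}}\Big),$$
$$\beta(k)=\limsup_{qk^\ell\to\infty}\frac{-\log\{qk^\ell\}}{qk^\ell}.$$
Both range over $\ell,q\ge1$ with $qk^\ell\notin\mathbb Z$, and $\beta(k)=0$ for integer $k$. In this section constants may also depend on $\Delta$.

**Theorem 3.1:** Let $k\in(k_-,k_+]$.

i. Uniformly in $k$ and $0<d\le\min(1,(k-k_-)/3)$,
$$n(k,d)\asymp1/\Psi(k,d).$$

ii. As $d\to0$, $n(k,d)$ has exact order $d^{-2}$ if $J(k)<\infty$, and is $o(d^{-2})$ if $J(k)=\infty$.

iii. With the conventions $\Delta/0=\infty$ and $\Delta/\infty=0$,
$$\liminf_{d\to0}\frac{\log n(k,d)}{\log(1/d)}=1+\min\Big(1,\frac{\Delta}{\beta(k)}\Big).$$

iv. We have $\beta(k)=0$ and $J(k)<\infty$ for all algebraic $k$, and for all $k$ outside a set of Hausdorff dimension zero. We have $\beta(k)=\infty$ on a dense $G_\delta$ set. The lower limit in (iii) takes every value in $[1,2]$.

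Four lemmas precede the proof. For $\varepsilon_r>0$, write $\psi_r=w_r\min(\varepsilon_r,d^2/\varepsilon_r)$.

**Lemma 3.1:** For $k\in K$,
$$\Psi(k,d)\asymp d^2+\sum_{r\in\mathcal R_0:\,\varepsilon_r>0}\psi_r\le Cd .$$

**Proof:** By Lemma 2.3(iii), we may replace $\mathcal R_0$ by $\mathcal R$. If $p=\lfloor qk^\ell\rfloor$, then $p\asymp qk^\ell$ and $\ell\varepsilon_r\asymp\{qk^\ell\}/p$. So the $(\ell,q)$ term of $\Psi$ has the order of $\psi_r$.

A triple occurring in only one of the two sums has either $r\notin\mathcal R$ or $p\le qk^\ell-1$. Then $\varepsilon_r>\theta_-/2$ or $\varepsilon_r>\gamma(p)$, respectively. Such triples contribute $O(d^2)$ in total. The last inequality follows from $\psi_r\le w_rd$. ∎

For an array $G=(G_{ij})_{1\le i\le j\le m}$ of nonnegative numbers and independent standard exponentials $\xi_i$, put
$$D_j=\bigcup_{i\le j}\{\xi_i<G_{ij}\},\qquad \Phi(G)=P\Big(\bigcap_{j\le m}D_j\Big).$$

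**Lemma 3.2:** If $G$ and $G'$ are positive in the same positions and $\Phi(G)>0$, then
$$\Big|\log\frac{\Phi(G')}{\Phi(G)}\Big|\le\sum_j\ \max_{i:\,G_{ij}>0}\Big|\log\frac{G'_{ij}}{G_{ij}}\Big| .$$

**Proof:** Since $\Phi$ is increasing, it suffices to show that multiplying column $j$ by $s\le1$ multiplies $\Phi$ by at least $s$. Let $V=\min\xi_i/G_{ij}$ over the positive entries of that column. Then $D_j=\{V<1\}$, and the scaled event is $\{V<s\}$.

By lack of memory, $V$ is exponential and independent of the vector $(\xi_i-VG_{ij})_i$, where $G_{ij}=0$ for $i>j$. The other events $D_{j'}$ are decreasing in $\xi$, so their joint probability given $V=v$ is nonincreasing in $v$. The density of $V$ is also nonincreasing. The integral of their product over $[0,s]$ is therefore at least $s$ times its integral over $[0,1]$. ∎

In the rest of this section the record is $\omega=(R_1,\dots,R_m)$, with probability $P_\theta(\omega)$. The next lemma shows that only thresholds *below* $\theta$ can make the score singular.

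**Lemma 3.3:** The function $P_\theta(\omega)$ is Lipschitz in $\theta$. At almost every $\theta$ where it is positive,
$$|\partial_\theta\log P_\theta(\omega)|\le m^3e^{C\log^3(2H)}+\sup_{r\in\mathcal R_0:\,\varepsilon_r>0}\ \frac1{\varepsilon_r}\sum_{r':\theta_{r'}=\theta_r}N_{r'} .$$

**Proof:** The conditioning on $Y_1<x_*$ cancels the probability of the downcrossing which ends the block. So, for a possible block record, $P_\theta(\omega)$ is the probability that the variables $X_j=\min_{1\le i\le j}k^{j-i}Y_i$ have readings $\omega$.

The inequalities $X_j\ge R_j\Delta$ are together equivalent to
$$Y_i\ge L_i:=\max_{j\ge i}R_j\Delta k^{i-j}\quad\text{for all } i .$$
Here $L_i>0$ because $R_m\ge1$. Lack of memory gives
$$P_\theta(\omega)=e^{-\lambda\sum L_i}\Phi(G),\qquad G_{ij}=\lambda\big((R_j+1)\Delta k^{i-j}-L_i\big)^+ . \tag{3.1}$$
This is Lipschitz in $\theta$, and the first factor contributes at most $Cm^2H$ to the score.

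We may assume that no power of $k$ is rational. Then the maximiser $j'=j'(i)$ in $L_i$ and the set of positive entries are locally constant in $\theta$. A positive entry equals $\lambda L_i(e^u-1)$, where $u>0$ has one of three forms:

- If $j'=j$, then $u=\log(1+1/R_j)\ge1/H$.
- If $j'>j$, then $u=\ell\varepsilon_r$ with $r=(j'-j,\,R_j+1,\,R_{j'})$.
- If $j'<j$, then $u=-\ell\varepsilon_r$ with $r=(j-j',\,R_{j'},\,R_j+1)$.

Since $e^u/(e^u-1)\le1+1/u$, we get
$$|\partial_\theta\log G_{ij}|\le Cm+1/|\varepsilon_r|, \tag{3.2}$$
where the last term is absent for the first form.

Write $\gamma=\gamma(H)$. Call an entry *thin* if it has the second or third form and $|\varepsilon_r|\le\gamma$. All other positive entries have $u\ge\gamma$. By Lemma 2.3, all thin entries have the same value of $\theta_r$. They therefore all have the second form or all have the third form.

*Case 1: no thin entry has the third form.* A thin entry in column $j$ implies that $A_r(j+\ell)$ occurs. So at most $\sum_{r':\theta_{r'}=\theta_r}N_{r'}$ columns contain one. The claim follows from Lemma 3.2 and (3.2).

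*Case 2: the thin entries have the third form.* Vary the other entries first. By Lemma 3.2, they contribute at most $Cm^2/\gamma$ to the score. Then vary the thin entries one at a time.

For a row $i$, let $\Phi_i$ be the probability that $D_j$ holds for every $j$ whose column has no positive entry in row $i$. These events do not involve $\xi_i$. Hence changing a positive entry of row $i$ by $\eta$ changes $\Phi$ by at most $|\eta|\Phi_i$.

We compare $\Phi_i$ with $\Phi$. The event $\{\xi_i<\lambda L_i\gamma\}$ implies $D_j$ whenever $G_{ij}$ is positive and not thin. Its probability is at least $cL_i\gamma$, since $L_i\gamma\le1$.

Row $i$ has at most $C\log H$ thin entries, since these satisfy $0<j-j'(i)\le C\log H$. For each such $j$, the event $\{\xi_j<G_{jj}\}$ implies $D_j$. The diagonal entry $G_{jj}$ is positive, because $L_j\le X_j<(R_j+1)\Delta$ on $\omega$. It cannot have the third form, so it is not thin. Therefore
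$$G_{jj}=\lambda(R_j+1)\Delta(1-e^{-u})\ge c\gamma .$$

Decreasing events of independent variables are positively correlated (Harris, 1960). Thus
$$\Phi\ge\Phi_i\cdot cL_i\gamma\cdot(c\gamma)^{C\log H}.$$
A thin entry has $u\le1$, and hence $|\partial_\theta G_{ij}|\le CmL_i$. There are at most $m^2$ thin entries, so together they contribute at most $Cm^3\gamma^{-1}(c\gamma)^{-C\log H}$. This is within the first term of the claimed bound. ∎

**Lemma 3.4:** If $k$ and $k-3d$ belong to $K$, then $h^2(k,k-3d)\le C\Psi(k,d)$.

**Proof:** Lemma 2.1(ii), the cycle formula and (2.6) give $EN_r^2\le CEN_r\le Cw_r\varepsilon_r$ when $\varepsilon_r>0$. By Minkowski's inequality and Lemma 2.3(iii), for primitive $r$,
$$E\Big(\sum_{r':\theta_{r'}=\theta_r}N_{r'}\Big)^2\le Cw_r\varepsilon_r .$$
The first term in Lemma 3.3 has bounded second moment by Lemma 2.1(i). Hence, for almost every value $s$ of the log coefficient, the Fisher information of the record satisfies
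$$I(s)\le C+C\sum_{r\in\mathcal R_0:\,\theta_r<s}\frac{w_r}{s-\theta_r}.$$

Let $\delta=\theta-\log(k-3d)\asymp d$. Integrating the derivative of $\sqrt{P_s(\omega)}$ and using Minkowski's inequality gives $h\le\frac12\int_{\theta-\delta}^\theta\sqrt{I(s)}\,ds$. Therefore, with sums over $\mathcal R_0$,
$$h\le C\delta+C\Big(\sum_{\varepsilon_r\ge2\delta}\frac{w_r\delta^2}{\varepsilon_r}\Big)^{1/2}+C\sum_{0<\varepsilon_r<2\delta}\sqrt{w_r\varepsilon_r}.$$
The first two terms are $O(\sqrt\Psi)$ by Lemma 3.1. In the last sum, a triple with least $p$ contributes $O(\sqrt{\psi_r})$. Every other triple has $\gamma(p)<\delta$ by Lemma 2.3(ii). Together these contribute at most $C\delta\sum\sqrt{w_r}/\gamma(p)=O(\delta)$. ∎

**Proof of Theorem 3.1**

*Part (i).* The lower bound follows from Lemmas 2.2 and 3.4. For the upper bound, let $\rho=\sqrt d$ and
$$\mathcal F=\{r\in\mathcal R_0:\ 0<\varepsilon_r\le\gamma(p),\ \gamma(p)\ge\rho\},\qquad S=\sum_{\mathcal F}\psi_r .$$
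By Lemma 2.3, $\mathcal F$ is admissible at $(k,\rho)$. Each omitted triple has $\psi_r\le w_rd^2/\gamma(p)^2$. Hence $\Psi\le C(d^2+S)$. If $S\le d^2$, the estimator (2.5) with $C/d^2$ blocks suffices.

Otherwise take $c_r=\min(1,d/\varepsilon_r)$ and put $\Gamma=|g(k')-g(k)|$. By (2.6) and monotonicity,
$$\sum_{\mathcal F}c_r^2\pi_r(k')\le S+\Gamma .$$
For $d<|k'-k|\le\rho$, (2.6) also gives
$$\Gamma\ge2c_0\sum_{\mathcal F}c_rw_r\min(\varepsilon_r,d)=2c_0S$$
with a constant $c_0>0$.

Using $n=\lceil C_1/S\rceil$ blocks, *accept* if
$$|\bar k_n-k|\le\rho/2\quad\text{and}\quad|\hat g_n-g(k)|\le c_0S .$$
Recall that $S\le Cd$. For large $C_1$, Chebyshev's inequality, (2.5) and Lemma 2.4 show that this test accepts with probability at least $3/4$ under $k$. They also show that it accepts with probability at most $1/4$ whenever $|k'-k|>d$.

Repeat the test on fresh blocks. Report $k$ as soon as acceptances exceed rejections by $a$, where $a$ is an integer with $3^{-a}\le\alpha/2$. If this has not happened when a fixed number $C/d^2$ of blocks has been read, report the estimator (2.5). Choose $C$ so that this estimator errs by more than $d$ with probability at most $\alpha/2$.

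If $|k'-k|>d$, the random walk reaches $a$ with probability at most $3^{-a}$. So the procedure is $d$-accurate. Under $k$, the mean number of repetitions is at most $2a$. Hence $E_kT\le C/S\le C/\Psi$.

*Part (ii).* By monotone convergence, $\Psi(k,d)/d^2\uparrow1+J(k)$ as $d\downarrow0$.

*Part (iii).* Put $x=qk^\ell$ and $v=\{x\}$. A term of $\Psi$ equals $e^{-\Delta x+O(\log x)}\min(v,d^2/v)$, and there are $O(y)$ terms with $x\le y$. For $0\le a\le1$,
$$\min(v,d^2/v)\le d^{1+a}v^{-a}.$$
So $\Psi=O(d^{1+a})$ if $a=0$ or $a\beta(k)<\Delta$.

Conversely, $\Psi\ge d^2$. If $\beta(k)>0$, take $d=v$ along a sequence realising $\beta(k)$. This gives $\Psi\ge d^{1+\Delta/\beta(k)+o(1)}$.

*Part (iv).* Let $k$ be algebraic, and choose a positive integer $b$ such that $bk$ is an algebraic integer. The norm of $b^\ell\{qk^\ell\}$, if nonzero, has modulus at least one. Its conjugates are $O(C_k^\ell q)$. This gives Liouville's bound $\{qk^\ell\}\ge(qk^\ell)^{-C_k}$, so $\beta(k)=0$.

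If $\beta(k)>0$, then for some integer $n$, $|\theta-\theta_r|\le e^{-p/n}$ for infinitely many $r\in\mathcal R$. Since $\sum_{\mathcal R}e^{-sp/n}<\infty$ for every $s>0$, such $k$ form a set of Hausdorff dimension zero. Clearly $\beta(k)=0$ implies $J(k)<\infty$.

The numbers satisfying $0<k-p/q<e^{-q^2}$ for infinitely many $q$ form a dense $G_\delta$ set, on which $\beta=\infty$.

Finally, fix $b\in(0,\infty)$. Start with a fraction $p_1/q_1$ near the middle of $K$, with $p_1$ odd and $q_1$ a large power of two. Let $q_{j+1}$ be the least power of two above $e^{bp_j}$, and set
$$\frac{p_{j+1}}{q_{j+1}}=\frac{p_j}{q_j}+\frac1{q_{j+1}} .$$
These fractions are in lowest terms. Their limit $k$ satisfies $k-p_j/q_j\asymp e^{-bp_j}$, so $\beta(k)\ge b$.

Suppose that $0<\varepsilon_r\le e^{-b'p}$ for some fixed $b'>b$ and a triple with $p$ large. Let $j$ be least with $p_j\ge p^{1/3}$. Then $\log p_j=O(p^{1/3})$. So both $e^{-b'p}$ and $e^{-bp_j}$ are $o(\gamma(\max(p,p_j)))$. Lemma 2.3(ii) forces $\theta_r=\log(p_j/q_j)$. Then $p\ge p_j$ and $\varepsilon_r\ge ce^{-bp}$, a contradiction. Hence $\beta(k)=b$, and (iii) gives the last assertion. ∎

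## 4. Observed Signs and a Two-Stage Procedure

Let $n^+(k,d)\le n(k,d)$ be the infimum of $E_kT$ over $d$-accurate procedures based on both the readings and the signs. We compare it with the following procedure, which uses only the readings and is not tuned to any $k$. Constants are again independent of $\Delta$.

*First stage.* Compute $\bar k$ from $\lceil C_2/d\rceil$ blocks. Put $\rho=d^{1/3}$ and $k_0=\max(k_-,\bar k-\rho/2)$, and evaluate the $\varepsilon_r$ at $k_0$. Consider the finitely many sets admissible at $(k_0,\rho)$ whose triples satisfy $\varepsilon_r\ge\rho$ and $p\Delta\ge1$. Choose one, $\mathcal F$, maximising
$$J_{\mathcal F}=\sum_{\mathcal F}w_r/\varepsilon_r .$$

*Second stage.* Take $n=\lceil C_2/(d^2\max(1,J_{\mathcal F}))\rceil$ new blocks. If $J_{\mathcal F}\le1$, report $\bar k_n$. Otherwise use the weights $c_r=1/\varepsilon_r$, and report the point of $[k_0,k_0+\rho]\cap K$ at which $g$ is nearest to $\hat g_n$.

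Let $T_d$ denote the total sample size.

**Theorem 4.1:** For a large enough constant $C_2$, the following hold.

i. The two-stage procedure is $d$-accurate and $d^2E_kT_d\le C$ on $K$. If $J(k)=\infty$, then $d^2E_kT_d\to0$ as $d\to0$.

ii. For each $\eta>0$ there is $C_\eta=C(K,\alpha,\eta)$ such that, for every $\Delta\in(0,1]$,
$$\frac{C_\eta^{-1}\Delta^2}{\log(2/\Delta)}\le\liminf_{d\to0}d^2n^+(k,d)\le\limsup_{d\to0}d^2E_kT_d\le\frac{C_\eta\Delta^2}{\log(2/\Delta)}$$
for all $k\in K$ outside a set, depending on $\Delta$, of Lebesgue measure at most $\eta$.

iii. Let $(T^{(u)},\hat k^{(u)})$ be procedures based on the readings and signs. Suppose that $E_k(\hat k^{(u)}-k)^2=O(u)$ as $u\to0$, for each fixed $k\in K$. Then the set of $k$ at which $uE_kT^{(u)}\to0$ has Lebesgue measure zero.

Part (iii) assumes only a pointwise asymptotic risk bound, as in Jacob's Theorem 3.3.1. The loss used there dominates a constant multiple of the squared error once the estimate is restricted to $K$.

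For the proof we enlarge the record. Besides the readings, it now states whether each step is a *fall* ($X_i\le X_{i-1}$), a *partial rise* ($X_{i-1}<X_i<kX_{i-1}$) or a *full rise* ($X_i=kX_{i-1}$). Put
$$\nu_r=\Delta^2\ell^{-2}e^{-p\Delta/2},\qquad \Sigma(\theta)=\sum_{r\in\mathcal R}\frac{\nu_r}{|\varepsilon_r|}.$$

**Lemma 4.1:** For the enlarged record and $k,k'\in K$,
$$h^2(k,k')\le C(k-k')^2\Delta^{-2}(1+\Sigma(\theta)).$$

**Proof:** We use the contraction argument familiar from the Brunn–Minkowski inequality. Let $\theta'=\log k'$ and $\delta=|\theta'-\theta|$. Put $t_i=\log X_i$, $a_i=\log(R_i\Delta)\ge-\infty$ and $b_i=\log((R_i+1)\Delta)$.

Up to a null set, a record corresponds to the polyhedron $Q_\theta$ defined by $a_i\le t_i\le b_i$ and
$$t_i-t_{i-1}\in(-\infty,0],\quad[0,\theta]\quad\text{or}\quad\{\theta\},$$
according to the type of the step. Let $F$ consist of the index 1 and the steps which are not full rises. Then
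$$P_\theta(\omega)=\int_{Q_\theta}\lambda^{|F|}\exp\Big(\sum_{i\in F}t_i-\lambda\sum_{i\le m}e^{t_i}\Big)\prod_{i\in F}dt_i . \tag{4.1}$$

A system of difference constraints is solvable exactly when its graph has no negative cycle. Here this means that, for all $i<j$:

- $a_j-b_i\le\ell\theta$, where $\ell$ counts the rises in $(i,j]$;
- if $(i,j]$ contains no fall, $b_j-a_i\ge\ell\theta$, where $\ell$ counts its full rises.

When these hold, the shortest path solution has all coordinates at least $\log\Delta-m\theta$.

Each condition that depends on $\theta$ has the form $\theta\ge\theta_r$ or $\theta\le\theta_r$, with $\ell\le m$ and $p\le H$. In the first case $a_j\le t_j\le b_i+\ell\theta$, and in the second $a_i+\ell\theta\le t_j\le b_j$. So in both cases, throughout $Q_\theta$,
$$|t_j-\log(p\Delta)|\le\ell|\varepsilon_r|. \tag{4.2}$$

Let $P_\theta(\omega)>0$. Let $D$ be the least of these numbers $|\varepsilon_r|$ and of $\min(1,\theta_-/2)/(mH)$. By (4.2), $D>0$. Suppose that $s=\delta/D<1$. The polyhedron stays nonempty when $\theta$ moves a distance $D$ towards $\theta'$. Let $t^*$ be its shortest path solution there.

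The map $t\mapsto(1-s)t+st^*$ sends $Q_\theta$ into $Q_{\theta'}$, with Jacobian $(1-s)^{|F|}$. We have $t_i-t_i^*\le\log2$ if $R_i\ge1$, and $t_i-t_i^*\le Cm$ if $R_i=0$. Also $e^{(1-s)t_i+st_i^*}\le e^{t_i}+s\Delta$. The change in $\lambda$ alters the logarithm of the integrand by at most $C\delta mH\le Cs$. Hence (4.1) gives
$$P_{\theta'}(\omega)\ge(1-Cm^2\delta/D)P_\theta(\omega).$$
This is trivially true when $\delta\ge D$.

Records with $P_{\theta'}<P_\theta$ therefore contribute at most $E_\theta\min(1,Cm^2\delta/D)^2$ to $h^2$. By (4.2), the variable in this expectation is at most
$$Cm^6H^2\delta^2+Cm^7\sum_{j\le m}\ \sum_{r\in\mathcal R:\,\ell|\varepsilon_r|\le1/p}\ell^{-3}\min\Big(1,\frac{\delta}{|\varepsilon_r|}\Big)^2\,1\{(4.2)\text{ holds}\}.$$
By Lemma 2.1(i), its expectation is at most
$$C\Delta^{-2}\Big[\delta^2+\sum_{\mathcal R}\nu_r\min\big(|\varepsilon_r|,\delta^2/|\varepsilon_r|\big)\Big].$$

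The remaining records obey the same bound with $\varepsilon_r'=\theta'-\theta_r$. To finish, note that
$$\min\big(|\varepsilon'_r|,\delta^2/|\varepsilon'_r|\big)\le\frac{2\delta^2}{|\varepsilon'_r|+\delta}\le\frac{2\delta^2}{|\varepsilon_r|}.\qquad∎$$

**Proof of Theorem 4.1**

*Part (i).* By (2.5), $k\in[k_0,k_0+\rho]$ except with probability at most $\alpha d^{1/3}/2$. Condition on a first stage for which this holds. If $J_{\mathcal F}>1$, then (2.6) and $\varepsilon_r\ge\rho$ give $g'\ge cJ_{\mathcal F}$ on that interval, and
$$\sum_{\mathcal F}c_r^2\pi_r(k)\le2J_{\mathcal F}.$$
By Lemma 2.4, the conditional mean squared error is at most $C/(nJ_{\mathcal F})\le Cd^2/C_2$. If $J_{\mathcal F}\le1$, the bound $Cd^2/C_2$ follows from (2.5). So the procedure is $d$-accurate, and $d^2E_kT_d\le C$.

Now fix a set $\mathcal G$, admissible at $(k,\rho_0)$ for some $\rho_0>0$, whose triples have $p\Delta\ge1$. For small $d$, it is a candidate whenever the first stage succeeds. Therefore, with $\varepsilon_r$ evaluated at $k$,
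$$\limsup_{d\to0}d^2E_kT_d\le C\Big/\max\Big(1,\sum_{\mathcal G}w_r/\varepsilon_r\Big). \tag{4.3}$$

Suppose that $J(k)=\infty$. By Lemmas 3.1 and 2.3(iv), $\sum w_r/\varepsilon_r$ diverges over the primitive triples with $0<\varepsilon_r\le\gamma(p)$ and $p\Delta\ge1$. Any finite set of these may serve as $\mathcal G$, so the limit is zero.

*Part (ii).* Since $q<p$ on $\mathcal R$, we have $\sum\nu_r(1+\log\ell+p\Delta)\le C$. For small $\kappa>0$, remove the values of $\theta$ with $|\varepsilon_r|<\kappa\nu_r$ for some $r$. They have measure at most $C\kappa$. Over the rest of $\log K$,
$$\int\Sigma\,d\theta\le\sum_{\mathcal R}\nu_r\Big(C+2\log\frac1{\kappa\nu_r}\Big)\le C_\kappa\log(2/\Delta).$$
By Markov's inequality, $\Sigma\le C_\eta\log(2/\Delta)$ outside a set of $k$ of measure $\eta/2$. Lemmas 2.2 and 4.1, with $k'=k\pm3d$, give the lower bound. The middle inequality follows from (i).

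For the upper bound, let $M=\lceil(1+1/\theta_-)/\Delta\rceil$. By Dirichlet's theorem, there are coprime $a,b$ with $1\le b\le M$ and $|k-a/b|\le1/(bM)$. The values of $k$ for which this can hold with $b\le\kappa M$ have measure at most $C\kappa$. Discard them.

Take as $\mathcal G$ the triples $(1,q,\lfloor qk\rfloor)$ with $M\le q<M+b$ and $0<\{qk\}\le1/2$. This set qualifies for (4.3). Its triples satisfy $w_r\asymp1$ and $\varepsilon_r\le\Delta\{qk\}$.

The $b$ points $qk$, taken modulo one, lie within $1/b$ of the points of an equally spaced grid of $b$ points. So each interval $(t,2t]$ with $6/b\le t\le1/4$ contains at least $bt-3\ge bt/2$ of them. Summing over dyadic $t$ gives
$$\sum_{\mathcal G}w_r/\varepsilon_r\ge c\Delta^{-1}b\log b\ge c_\kappa\Delta^{-2}\log(2/\Delta),$$
provided $\Delta$ is below a constant depending on $\kappa$. For larger $\Delta$, the bound $C$ in (4.3) suffices.

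*Part (iii).* Suppose that the set has positive measure. The proof of (ii) shows that $\Sigma$ is finite almost everywhere. By Egorov's theorem, there are a subset $B$ of positive measure and a number $M$ such that, on $B$:

- $\Sigma\le M$;
- the mean squared error is at most $Mu$ for $u\le1/M$;
- $uE_kT^{(u)}\to0$ uniformly along $u=1,1/2,1/3,\dots$.

Put $d=2\sqrt{Mu}$. Then (2.2) holds on $B$ with $\alpha=1/4$. For small $d$, $B$ meets its translate by $3d$, since translation is continuous in $L^1$. Lemmas 2.2 and 4.1 then give a point of $B$ at which $E_kT^{(u)}\ge c_M\Delta^2/u$. This contradicts the uniform convergence. ∎

## References

Adke, S. R. and Balakrishna, N. (1992). Estimation of the mean of some stationary Markov sequences. *Comm. Statist. Theory Methods* 21, 137–159.

Chernick, M. R., Daley, D. J. and Littlejohn, R. P. (1988). A time-reversibility relationship between two Markov chains with exponential stationary distributions. *J. Appl. Probab.* 25, 418–422.

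Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.* 36, 457–462.

Gaver, D. P. and Lewis, P. A. W. (1980). First-order autoregressive gamma sequences and point processes. *Adv. Appl. Probab.* 12, 727–745.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

Jacob, T. M. (1998). *Sequential Estimation in Some Markovian Models.* Thesis, Cochin University of Science and Technology.

Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32, 1781–1804.

Kachour, M. (2009). p-order rounded integer-valued autoregressive (RINAR(p)) process. arXiv:0902.1598.

Rásonyi, M. (2016). On the identification of random variables from quantized observations. arXiv:1608.04697.

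Stam, A. and Cogger, K. O. (1993). Rounding errors in autoregressive processes. *Internat. J. Forecasting* 9, 487–508.

Tavares, L. V. (1980). An exponential Markovian stationary process. *J. Appl. Probab.* 17, 1117–1120.
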